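\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}

\title{\bf Upgrade Recourse with a Bounded Backlog:\\ Online Fair Division of Chores That Get Done}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chores with additive costs arrive online and must be divided among $n$ agents. If assignments are final, no deterministic algorithm beats the trivial $n$-approximation of the maximin share (MMS). Huang and Teh reduce the factor to $2-1/n$ using item-level \emph{upgrade recourse}, but their algorithm needs every chore to stay available for reassignment, so nobody can start work. We show that almost all of the work can be released. We let the algorithm choose which chores remain revisable, and call their number its \emph{backlog}. One revisable chore per agent and one reassignment per arrival suffice for $6$-MMS. With $O(\eps^{-3})$ revisable chores per agent, independently of the costs and of the numbers of agents and chores, we obtain $(2-1/n+\eps)$-MMS. For every total backlog $B$, the optimal deterministic factor under upgrade recourse is $\Theta(1+n/(B+1))$. The loss of $\eps$ is unavoidable: for each fixed $n$, the factor $2-1/n+\eps$ requires backlog $\Omega(\eps^{-1/4})$ as $\eps\to0$. Moreover, no deterministic algorithm with upgrade recourse and finite backlog maintains envy-freeness, or even proportionality, up to any fixed number of chores.
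\end{abstract}

\section{Introduction}
A reviewer who is assigned a pull request will, sooner or later, review it. A support agent who is handed a ticket will answer it. From that moment the task cannot be given to anyone else. A platform that routes such work may handle thousands of requests, but at any given time it can revise only the few that nobody has started.

This matters because revision is what makes fairness attainable online. If assignments are irrevocable, no deterministic algorithm guarantees a better approximation of the maximin share (MMS) than the factor $n$ obtained by giving everything to one agent~\citep{song}. \citet{chores} overcame this barrier with \emph{upgrade recourse}: an earlier chore may be taken from an agent if she receives in its place one that she finds no more costly. Their algorithm, round-robin insertion, maintains $(2-1/n)$-MMS and envy-freeness up to one chore (EF1), and they prove that this factor is optimal.

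As they point out, however, their model does not account for chores being performed. A single arrival can make round-robin insertion reassign every earlier chore. A platform running it must therefore hold back all the work until the last request has arrived, at which point it could have solved the problem offline. This leads to our question: \emph{How many chores must be held back for upgrade recourse to deliver fairness?}

The answer is a constant number per agent. We let the algorithm \emph{lock} chores, which releases them to be performed, and we bound the number that remain unlocked. The obvious approach is to run insertion on a sliding window of recent picking turns. It fails because a few costly chores can fill the window and stay there. Each cheaper arrival then sinks to the oldest turn and is locked at once, so these arrivals are in effect assigned irrevocably.

Our algorithms turn this situation to their advantage. When an agent prefers the arrival to a chore she holds, we can give her the arrival and send her old chore to \emph{any} agent, as the one additional assignment of that update. We choose the recipient in advance, using a fractional allocation in which only a few chores are split. If the opportunity does not come, the holder has seen many chores at least as costly as hers, and she can afford to keep it. Each chore is thus either movable or cheap for its holder.

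\subsection{Our Results}
Throughout, costs are additive and nonnegative, algorithms are deterministic and receive no predictions, and upgrades are item-level. Guarantees hold after every arrival. The \emph{backlog} is the maximum number of unlocked chores, and the algorithm decides which chores these are. Table~\ref{tab:results} collects the MMS bounds.

In Section~\ref{sec:one}, we give a $6$-MMS algorithm in which each agent has at most one unlocked chore and each update reassigns at most one old chore (Theorem~\ref{thm:one}). To our knowledge, no factor below $n$ was known under upgrade recourse with a backlog that does not grow with the input.

Section~\ref{sec:main} contains our main result. With $O(\eps^{-3})$ unlocked chores per agent, upgrade recourse achieves $(2-1/n+\eps)$-MMS (Theorem~\ref{thm:main}). The optimal guarantee of \citet{chores} therefore survives, up to an arbitrarily small loss, while all other chores are being performed.

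Section~\ref{sec:lower} gives two limits. First, a total backlog of $B$ forces a factor of at least $n/(B+1)$ (Theorem~\ref{thm:linear}). This matches Theorem~\ref{thm:one} up to a constant, so the optimal factor is $\Theta(1+n/(B+1))$ for all $n$ and $B$. Second, neither exact guarantee of round-robin insertion is possible with a finite backlog. EF1 cannot be maintained even when all costs lie in $[1,2]$ (Theorem~\ref{thm:excess}), and the MMS factor stays strictly above $2-1/n$ (Theorem~\ref{thm:strict}). For fixed $n$, a backlog polynomial in $1/\eps$ is both necessary and sufficient for $(2-1/n+\eps)$-MMS.

\paragraph{Comparison with unrestricted recourse.}
If unlocked chores can be reassigned arbitrarily, a standard rounding argument maintains proportionality up to one chore with backlog $n-1$ (see Section~\ref{sec:ledger}). With upgrades and no bound on the backlog, insertion maintains it too. Theorem~\ref{thm:excess} shows that the two restrictions together rule it out, even up to any fixed number of chores.

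\begin{table}[t]
\centering
\caption{Optimal MMS factor of deterministic algorithms with upgrade recourse. The constant $\gamma_n>0$ depends only on $n$.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Backlog & MMS factor & Result\\
\midrule
None & $n$ & \citet{song}\\
$B\le n-2$ in total & Between $n/(B+1)$ and $6n/(B+2)$ & Theorems~\ref{thm:one} and~\ref{thm:linear}\\
One chore per agent & At most $6$ & Theorem~\ref{thm:one}\\
$O(\eps^{-3})$ chores per agent & At most $2-1/n+\eps$ & Theorem~\ref{thm:main}\\
Any finite $B$ in total & At least $2-1/n+\gamma_n/(B+1)^4$ & Theorem~\ref{thm:strict}\\
Unbounded & $2-1/n$ & \citet{chores}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Upgrade recourse and insertion were introduced for goods by \citet{goods} and adapted to chores by \citet{chores}. The latter paper is the closest to ours. Our main algorithm builds on its insertion procedure. Our lower bounds borrow its observation that increasing costs prevent reassignment, as well as its rule for keeping an agent from receiving two chores in quick succession.

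For irrevocable assignments, the lower bound of $n$ is due to \citet{song}; see also \citet{seddighin}. \citet{neoh} extend it to proportionality up to any fixed number of chores, and \citet{benade} show for goods that envy must grow with the number of items. \citet{he} maintain EF1 with a bounded total number of reassignments, and \citet{sanders} bound the size of the jobs moved per arrival in scheduling. These models limit how much is changed, but any earlier item may be the one to change.

Reordering buffers instead let a bounded number of items wait unassigned. They have been studied for makespan scheduling~\citep{englert} and for fair division, where \citet{amanatidis} obtain envy guarantees with a buffer whose size depends on the number of distinct values. A buffered item can later go to anyone. An unlocked chore in our model already has an owner, who gives it up only for an upgrade.

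Our fractional allocation uses the floating-variable method of \citet{beck} and \citet{barany}, in the linear programming form familiar from \citet{lenstra}. We claim no novelty for this tool. Our contribution is to realize its assignments through upgrades, and to control the loss when this is impossible.

\section{Model and Backlog}
\label{sec:model}
Chores $d_1,d_2,\dots$ arrive one at a time, and $D^{(t)}=\{d_1,\dots,d_t\}$. Each of $n\ge2$ agents has an additive cost function $c_i\ge0$. When $d_t$ arrives, the costs $c_i(d_t)$ are revealed and the algorithm outputs a partition $(A_1^{(t)},\dots,A_n^{(t)})$ of $D^{(t)}$. It knows nothing about future arrivals. We drop the superscript when the time is clear.

\subsection{Fairness}
The maximin share $\MMS_i(D)$ is the minimum, over partitions of $D$ into $n$ bundles, of agent $i$'s largest bundle cost~\citep{budish,aziz}. An allocation is \emph{$\alpha$-MMS} if $c_i(A_i)\le\alpha\MMS_i(D)$ for every $i$. We have
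\begin{equation}
\label{eq:mms}
 \MMS_i(D)\ge c_i(D)/n\qquad\text{and}\qquad \MMS_i(D)\ge c_i(d)\quad\text{for } d\in D.
\end{equation}
Suppose that each agent $i$ deletes the $\kappa$ chores she finds most costly from her own bundle, or all of them if there are fewer. The allocation is \emph{proportional up to $\kappa$ chores} (PROP$\kappa$) if her remaining cost is at most $c_i(D)/n$. It is \emph{envy-free up to $\kappa$ chores} (EF$\kappa$) if that cost is at most $c_i(A_j)$ for every $j$. Averaging over $j$ shows that EF$\kappa$ implies PROP$\kappa$.

\subsection{Upgrade Recourse and Backlog}
\begin{definition}[Upgrade recourse; \citealp{chores}]
An algorithm has \emph{upgrade recourse} if, for every time $t$ and agent $i$, some injection $\phi_i:A_i^{(t-1)}\to A_i^{(t)}$ satisfies $c_i(\phi_i(d))\le c_i(d)$ for all $d\in A_i^{(t-1)}$.
\end{definition}

\begin{definition}[Backlog]
At the end of each update, the algorithm may \emph{lock} any chores. A locked chore never changes owners. Chores that have not been locked are \emph{pending}. The algorithm has \emph{backlog $B$} if at most $B$ chores are pending after every update.
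\end{definition}
Fairness is measured on all chores, locked or pending. Let $\alpha(n,B)$ be the infimum of the MMS factors of algorithms with upgrade recourse and backlog $B$. Thus $B=0$ is the irrevocable model, and $B=\infty$ is the model of \citet{chores}.

We bound the number of pending chores rather than their age, because a bound on age gives nothing. If every chore had to be locked within $\tau$ arrivals, an adversary could follow each chore with $\tau$ chores of zero cost and recover the irrevocable model.

\section{One Pending Chore per Agent}
\label{sec:one}

\subsection{The Ledger}
\label{sec:ledger}
Both of our algorithms keep a \emph{ledger}, which is a fractional allocation of some of the chores among a fixed set $G$ of agents. It is only a plan, and need not agree with the actual allocation. Chores are entered one at a time, each with a nonempty set $S(e)\subseteq G$, and are never removed. If the ledger assigns a chore entirely to one agent, we call her its \emph{destination}. Otherwise the chore is \emph{split}.

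\begin{lemma}[Ledger]
\label{lem:ledger}
The ledger can be maintained so that a chore with a destination keeps it forever, at most $|G|-1$ chores are split after each entry, and the fractional cost of every $i\in G$ is at most
\begin{equation}
\label{eq:budget}
 \sum_{e:\ i\in S(e)} c_i(e)/|S(e)|.
\end{equation}
\end{lemma}
\begin{proof}
Divide a new chore $e$ equally among $S(e)$; this preserves the cost bounds. Let $F$ be the set of split chores, and fix $i_0\in G$. Consider the linear program that redistributes $F$ among $G$ to minimize the cost of $i_0$, subject to the bounds~\eqref{eq:budget} for the other agents. The current allocation is feasible, so an optimal solution satisfies all $|G|$ bounds. Apart from nonnegativity, there are $|F|+|G|-1$ constraints, so an optimal vertex has at most that many positive variables. Each chore of $F$ accounts for at least one of them, and each chore that remains split for at least two. Hence at most $|G|-1$ chores remain split.
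\end{proof}
With unrestricted recourse, this lemma would already give PROP1. We would enter every chore with $S(e)=G=[n]$, lock it with its destination once it has one, and keep the split chores pending with distinct agents. Under upgrade recourse, a chore can leave its owner only when we have a replacement for her.

\subsection{Deliver or Keep}
We give the agents two roles. \emph{Receivers} are the agents of the ledger. \emph{Holders} keep one pending chore each until it can be delivered. While a holder $i$ waits, she collects a set $W_i$ of \emph{witnesses}, which are arrivals that she finds at least as costly as her pending chore.

\begin{algorithm}[H]
\caption{Deliver or Keep}
\label{alg:one}
\begin{algorithmic}[1]
\Require Disjoint nonempty sets $G$ of receivers and $H$ of holders.
\For{each arriving chore $d_t$}
 \State Enter $d_t$ in the ledger with $S(d_t)=G$.
 \If{some holder $i$ has a pending chore $e$ with a destination and $c_i(d_t)\le c_i(e)$}
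  \State Make $d_t$ her pending chore; give $e$ to its destination and lock it.
 \Else
  \State Add $d_t$ to $W_i$ for every holder $i$ whose pending chore has a destination.
  \State Give $d_t$ to a holder $j$ with no pending chore; set $W_j\gets\{d_t\}$.
  \If{every holder now has a pending chore}
   \State Lock the pending chore of a holder $i$ with the largest $|W_i|$.
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:one}
For every integer $s$ with $2\le s\le n$, there is an algorithm with upgrade recourse and backlog $s-2$ that maintains $(6n/s)$-MMS. Each agent has at most one pending chore, and each update reassigns at most one old chore. In particular, $s=n$ gives $6$-MMS.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:one} with $g=\lceil s/6\rceil$ receivers and $h=s-g$ holders. After every update some holder has no pending chore. Hence the algorithm is well defined and has backlog $h-1\le s-2$. The only reassignment occurs when a holder exchanges $e$ for the arrival, which is an upgrade for her.

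A receiver $i$ gets only chores whose destination she is. By Lemma~\ref{lem:ledger}, her cost is at most $c_i(D)/g\le6c_i(D)/s$.

For a holder $i$, call a maximal interval during which she has a pending chore a \emph{period}. Within a period, her pending chore never becomes more costly, so it costs her no more than any chore in $W_i$. Her witness sets from different periods are disjoint, since each consists of chores that arrived during its period.

We claim that a holder has at least $s/5$ witnesses when her chore is locked. At that moment all $h$ holders are in a period; number them by the starting times of these periods. When the $j$th period started, holders $1,\dots,j-1$ had pending chores, at most $g-1$ of which were split. The arrival therefore became a witness for at least $j-g$ of them, and also for holder $j$. Summing over $g\le j\le h$ gives
\[
 \max_{i\in H}|W_i|\ \ge\ \frac{(h-g+1)(h-g+2)}{2h}\ \ge\ \frac{(2s-2)(2s+1)}{15s},
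\]
where we used $h\le5s/6$ and $g\le(s+5)/6$. This is at least $s/5$ for $s\ge3$. For $s=2$, one witness suffices.

It follows that holder $i$'s locked chores cost her at most $5c_i(D)/s$ in total. By~\eqref{eq:mms}, her MMS ratio, including her pending chore, is at most $5n/s+1\le6n/s$. The other $n-s$ agents receive nothing.
\end{proof}

\section{Approaching the Optimal Factor}
\label{sec:main}
We now show that a larger constant backlog per agent recovers almost the full power of upgrade recourse.

\begin{theorem}
\label{thm:main}
For every $n\ge2$ and $\eps\in(0,1]$, there is an algorithm with upgrade recourse in which each agent has $O(\eps^{-3})$ pending chores and, after every arrival, every agent $i$ with $A_i\ne\varnothing$ satisfies
\begin{equation}
\label{eq:main}
 c_i(A_i)\le(1+\eps)\frac{c_i(D)}n+\left(1-\frac1n\right)\max_{d\in A_i}c_i(d).
\end{equation}
The hidden constant is absolute. In particular, the algorithm maintains $(2-1/n+\eps)$-MMS.
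\end{theorem}

The difficulty is that a chore can justify two different costs. In the ledger, it entitles us to deliver its share to each agent. As a witness, it also pays for a chore that an agent keeps. To lose only a factor $1+\eps$, we must avoid counting it fully in both roles.

We therefore run round-robin insertion and lock its oldest rounds in large blocks. A block pays for itself, except for its last few rounds. We charge these at a small rate to a \emph{zone} of rounds just after the block. Only the chores so charged enter the ledger. This removes them from circulation, so that the next block finds new chores to charge.

\subsection{Insertion with Checkpoints}
Set
\[
 k=\lceil6/\eps\rceil,\qquad Z=k^2+4k+1,\qquad L=(k+1)Z.
\]
The pending chores occupy a list of \emph{slots}, ordered from oldest to newest and owned by agents $1,\dots,n$ cyclically. A \emph{round} consists of $n$ consecutive slots with owners $1,\dots,n$ in this order. The \emph{zone} consists of the $Z$ oldest rounds in the list. The ledger uses $G=[n]$.

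\begin{algorithm}[H]
\caption{Insertion with Checkpoints: the update for $d_t$}
\label{alg:main}
\begin{algorithmic}[1]
\State $b\gets d_t$.
\For{each slot, from oldest to newest, with owner $i$ and occupant $o$}
 \If{$c_i(b)<c_i(o)$}
  \State Put $b$ in the slot; set $b\gets o$.
  \If{$b$ has a destination}
   \State Give $b$ to its destination, lock it, and end the update.
  \EndIf
 \EndIf
\EndFor
\State Append the next slot and put $b$ in it.
\If{the list has $2L$ complete rounds} \Comment{Checkpoint}
 \State\label{line:lock}Lock the chores in the $L$ oldest rounds with their owners; delete these slots.
 \For{each chore $e$ in the new zone that is not in the ledger}
  \State $S(e)\gets\{i: c_i(e)\le c_i(D^{(t)})/(kn)\}$.
  \State Enter $e$ in the ledger if $|S(e)|\ge(1-1/k)n$.
 \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

We call the $L$ rounds locked at a checkpoint a \emph{block}. A ledger chore may be locked as part of a block. It then stays in the ledger but is never delivered.

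\begin{lemma}[Order]
\label{lem:order}
The owner of a slot finds its occupant no more costly than the occupant of any later slot.
\end{lemma}
\begin{proof}
Deleting slots preserves the property, so consider one pass through the list and a slot owned by $i$. Its occupant does not become more costly for $i$. After the pass, each later slot holds either a chore that was already in a later slot or the chore that $i$ passed on. The first case follows by induction. In the second, $i$ kept the less costly of two chores.
\end{proof}

\begin{lemma}[Ledger chores leave the list]
\label{lem:leave}
Immediately after line~\ref{line:lock}, at most $n$ ledger chores are in the list. After every pass, and at the end of every update, at most $2n$ ledger chores occupy slots outside the zone.
\end{lemma}
\begin{proof}
The ledger is empty before the first checkpoint and changes only at checkpoints. A chore with a destination never moves to another slot, because it is delivered as soon as it is displaced. All slots present at the end of one checkpoint are deleted at the next. Hence a ledger chore that is still in the list after line~\ref{line:lock} was split at the end of the previous checkpoint. There are fewer than $n$ such chores.

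Now consider a ledger chore in a slot outside the zone. If it has not moved since the last checkpoint, it was not entered at that checkpoint, so it is one of the at most $n$ chores just counted. If it has moved, it was split at the end of that checkpoint, which accounts for at most $n$ more.
\end{proof}

\begin{lemma}[New entries]
\label{lem:entries}
For every agent $i$, each checkpoint enters at least $3kn$ chores $e$ with $i\in S(e)$.
\end{lemma}
\begin{proof}
Each agent $j$ finds at most $kn$ chores more costly than $c_j(D^{(t)})/(kn)$. There are thus at most $kn^2$ pairs $(j,e)$ with $j\notin S(e)$, and so at most $k^2n$ chores with $|S(e)|<(1-1/k)n$. Of the $Zn$ chores in the zone, at most $n$ are already in the ledger, and at most $kn$ have $i\notin S(e)$. This leaves at least $(Z-k^2-1-k)n=3kn$ chores.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Map each locked chore to itself and each pending chore to the occupant of its slot after the pass. This proves upgrade recourse. Each agent owns at most $2L=O(\eps^{-3})$ slots.

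Fix an agent $i$ and a time, and write $c=c_i$ and $V=c(D)$. We charge her cost to three pairwise disjoint sets:
\begin{itemize}
\item $Q$, the ledger chores $e$ with $i\in S(e)$;
\item $U$, the chores that were locked in blocks and are not in the ledger;
\item $W$, the pending chores that are not in $Q$.
\end{itemize}
Since $c(D^{(t)})$ is nondecreasing in $t$, every chore in $Q$ costs her at most $V/(kn)$.

\paragraph{Delivered chores.}
Every ledger chore has $|S(e)|\ge(1-1/k)n$. By Lemma~\ref{lem:ledger}, the chores delivered to $i$ cost at most
\begin{equation}
\label{eq:delivered}
 \frac{c(Q)}{(1-1/k)n}\le\left(1+\frac2k\right)\frac{c(Q)}n.
\end{equation}

\paragraph{Chores locked in blocks.}
Consider a block just before it is locked. Let $u_r$ be the cost of her chore in its $r$th round, so that $u_1\le\dots\le u_L$ by Lemma~\ref{lem:order}. Let $U'$ be the set of chores in the block that are not in the ledger. Locked chores are never entered later, so $U'\subseteq U$.

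For $Z\le r\le L-3$, rounds $r+1,\dots,L$ lie outside the zone. By Lemmas~\ref{lem:order} and~\ref{lem:leave}, they contain at least $(L-r-2)n$ chores of $U'$, each of cost at least $u_r$. Processing $r=L-3,L-4,\dots,Z$ in turn, we can therefore reserve $n$ such chores for each $r$ without using any chore twice. Thus $\sum_{r=Z}^{L-3}u_r\le c(U')/n$. This sum has $kZ-2\ge k(Z-1)$ terms, each at least as large as every one of $u_1,\dots,u_{Z-1}$. Hence
\[
 \sum_{r=1}^{L-3}u_r\le\left(1+\frac1k\right)\frac{c(U')}n.
\]

For the last three rounds, let $Q'$ be the set of chores that join $Q$ at this checkpoint. They occupy slots after the block, so each costs at least $u_L$. By Lemma~\ref{lem:entries},
\[
 u_{L-2}+u_{L-1}+u_L\le3u_L\le\frac{c(Q')}{kn}.
\]
Different checkpoints have disjoint sets $U'$ and disjoint sets $Q'$. Her chores in all blocks therefore cost at most
\begin{equation}
\label{eq:blocks}
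 \left(1+\frac1k\right)\frac{c(U)}n+\frac1k\cdot\frac{c(Q)}n.
\end{equation}

\paragraph{Pending chores.}
If $i$ owns no slot, then no checkpoint has occurred and her bundle is empty. Otherwise, let $v_1\le\dots\le v_q$ be the costs of the chores in her slots, from oldest to newest. For $r<q$, let the $r$th \emph{window} consist of her $r$th slot and the next $n-1$ slots. Let the $q$th window consist of her last slot alone. The windows are disjoint, and every chore in the $r$th window costs at least $v_r$.

Before the first checkpoint, $Q$ is empty, and so $\sum_{r<q}v_r+v_q/n\le c(W)/n$. After it, the list has at least $L$ complete rounds. The windows with $r>Z$ lie outside the zone. By Lemma~\ref{lem:leave}, they contain at most $2n$ chores of $Q$, whose total cost is at most $2V/k$. Hence
\[
 \sum_{r=Z+1}^{q-1}v_r+\frac{v_q}n\le\frac{c(W)}n+\frac{2V}{kn}.
\]
Moreover, the $kZ$ rounds following the zone contain $kZn$ chores of cost at least $v_Z$, so $\sum_{r\le Z}v_r\le Zv_Z\le V/(kn)$. In both cases, her pending chores cost at most
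\begin{equation}
\label{eq:pending}
 \frac{c(W)}n+\frac{3V}{kn}+\left(1-\frac1n\right)v_q.
\end{equation}

Adding~\eqref{eq:delivered}, \eqref{eq:blocks}, and~\eqref{eq:pending}, and using $c(Q)+c(U)+c(W)\le V$, gives
\[
 c(A_i)\le\left(1+\frac6k\right)\frac Vn+\left(1-\frac1n\right)v_q.
\]
This proves~\eqref{eq:main}, and the MMS bound follows from~\eqref{eq:mms}.
\end{proof}
Only pending chores can move, so each update reassigns $O(n\eps^{-3})$ chores, however many have arrived. Unlike plain insertion, the algorithm uses numerical costs, but only at checkpoints.

\section{Limits of a Bounded Backlog}
\label{sec:lower}
We first show that the total backlog must be linear in $n$, and then that it must grow as $\eps$ tends to zero.

\subsection{The Tradeoff Between Backlog and Fairness}
We use the following theorem of \citet{song}: for every $n\ge2$ and $\beta<n$, no deterministic online algorithm with irrevocable assignments guarantees $\beta$-MMS.

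\begin{theorem}
\label{thm:linear}
No deterministic algorithm with backlog $B$ guarantees an MMS factor below $n/(B+1)$, even if it may reassign pending chores arbitrarily. Consequently, $\alpha(n,B)=\Theta(1+n/(B+1))$, with absolute constants.
\end{theorem}
\begin{proof}
Given a $\beta$-MMS algorithm with backlog $B$, we construct an irrevocable algorithm. When a chore arrives, feed $B+1$ copies of it to the given algorithm. At least one copy is then locked, and we assign the original chore to the owner of such a copy. Each agent's cost is at most her cost in the simulation. Copying an optimal partition shows that her MMS in the simulation is at most $B+1$ times her original MMS. The irrevocable algorithm is therefore $\beta(B+1)$-MMS, so $\beta(B+1)\ge n$.

A single chore of common positive cost shows that $\alpha(n,B)\ge1$. The matching upper bound is Theorem~\ref{thm:one} with $s=\min\{n,B+2\}$.
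\end{proof}

\subsection{No Exact Envy or Proportionality Guarantee}
The remaining bounds use the upgrade constraint. The next lemma adapts an observation of \citet{chores} to a sequence that is increasing only for a while.

\begin{lemma}
\label{lem:frozen}
Let $f_1,\dots,f_R$ be consecutive arrivals whose costs strictly increase for every agent. Suppose that each chore pending just before $f_1$ is either less costly than all of them for every agent, or more costly than all of them for every agent. Then, under upgrade recourse, no $f_r$ changes owners during these arrivals.
\end{lemma}
\begin{proof}
Consider the update for $f_s$, and let $X$ be the set of chores pending just before it. For $0\le r<s$, let $X_r\subseteq X$ consist of the earlier chores of the less costly kind and those of $f_1,\dots,f_r$ that lie in $X$. Every agent strictly prefers each chore in $X_r$ to each chore in $(X\setminus X_r)\cup\{f_s\}$.

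In an update, the number of an agent's chores with cost at most a given threshold cannot decrease. Her locked chores do not change, so the number of chores she holds from $X_r$ cannot decrease either. These numbers sum to $|X_r|$ both before and after the update, so none of them changes. Comparing $X_{r-1}$ with $X_r$ shows that $f_r$ keeps its owner.
\end{proof}

Call $x_i=c_i(A_i)-c_i(D)/n$ the \emph{excess} of agent $i$.

\begin{theorem}
\label{thm:excess}
Let $n\ge2$, and let $C>B\ge0$ be integers. For every deterministic algorithm with upgrade recourse and backlog $B$, there is a sequence of $O(n^4C^4)$ chores, with all costs in $[1,2]$, after which some agent has excess greater than $C$. In particular, no such algorithm maintains PROP$\kappa$ or EF$\kappa$ for any fixed $\kappa$.
\end{theorem}
The adversary presents long increasing runs in ranges of costs that contain no pending chore. Within a run, it makes each chore slightly more costly for the agents who have received fewer. To keep the run balanced, the algorithm must assign chores inefficiently, and almost all of this inefficiency is locked when the run ends. We measure it with the quadratic potential used in vector balancing games~\citep{spencer}.

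\begin{proof}
Set $Y=(n+4)C$, $R=8nY^2$, and $\lambda=1/(3CR)$. We present $24nC^2+1$ runs of $R$ chores each. Suppose for contradiction that all excesses remain at most $C$.

\paragraph{The runs.}
Divide $[1,2]$ into $C$ open intervals of length $1/C$, discarding the endpoints. All costs in a run will lie in one interval. Since $C>B$, at the start of a run some interval $(a,a+1/C)$ contains no cost of a pending chore. Denote the chores of this run by $f_1,\dots,f_R$. Let $z_i(s)$ be the number of $f_1,\dots,f_s$ given to agent $i$ on arrival, minus $s/n$, and set
\[
 c_i(f_s)=a+\lambda\bigl(2s-z_i(s-1)\bigr).
\]
We have $z_i(0)=0$ and $|z_i(s)-z_i(s-1)|<1$, so these costs strictly increase and lie in the chosen interval. By Lemma~\ref{lem:frozen}, the chores of a run keep their owners until it ends.

\paragraph{The total excess.}
Since $\sum_i z_i(s-1)=0$, the chore $f_s$ contributes $-\lambda z_j(s-1)$ to $\sum_i x_i$ whenever it is owned by $j$. If it is given to $j$ on arrival, then
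\[
 \|z(s)\|^2=\|z(s-1)\|^2+2z_j(s-1)+1-1/n.
\]
Thus, during the run, its first $s$ chores contribute exactly
\[
 \frac\lambda2\Bigl((1-1/n)s-\|z(s)\|^2\Bigr).
\]
Suppose that $|z_i(s)|\le Y$ has held in all runs so far. The current run then contributes at least $-\lambda nY^2/2\ge-1$. After a run ends, at most $B$ of its chores can change owners, each altering the contribution by at most $2\lambda Y$. Since $2B\le nY/2$, a finished run always contributes at least
\begin{equation}
\label{eq:run}
 \lambda\left(\frac R4-\frac{nY^2}2-2BY\right)\ge\lambda nY^2=\frac1{24C}.
\end{equation}

\paragraph{The runs stay balanced.}
We show by induction over all arrivals that $|z_i(s)|\le(n+3)C$. If this held at all earlier arrivals, then $|z_i(s)|\le Y$ at the current one. The preceding bounds give $\sum_jx_j\ge-1$, and hence $-nC\le x_i\le C$, at all times up to and including the current one. For $0\le r\le s$, let
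\[
 F(r)=\sum_{p=1}^r c_i(f_p)\bigl(z_i(p)-z_i(p-1)\bigr).
\]
This is the change in $x_i$ over the first $r$ arrivals of the run, apart from the effect of at most $B$ older chores changing owners. Therefore $|F(r)|\le(n+1)C+2B\le(n+3)C$. Summation by parts gives
\[
 z_i(s)=\frac{F(s)}{c_i(f_s)}+\sum_{r=1}^{s-1}F(r)\left(\frac1{c_i(f_r)}-\frac1{c_i(f_{r+1})}\right).
\]
The coefficients are nonnegative and sum to $1/c_i(f_1)\le1$, which completes the induction.

By~\eqref{eq:run}, the total excess after all runs is greater than $nC$, a contradiction. For the last claim, PROP$\kappa$ with costs at most $2$ bounds every excess by $2\kappa$, so it suffices to take $C>\max\{B,2\kappa\}$.
\end{proof}

\subsection{The Factor $2-1/n$ Is Not Attainable}
We finally convert a large excess into a violation of $(2-1/n)$-MMS.

\begin{theorem}
\label{thm:strict}
For every $n\ge2$, there is $\gamma_n>0$ such that $\alpha(n,B)\ge2-1/n+\gamma_n/(B+1)^4$ for every finite $B$.
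\end{theorem}
The costs for agents $2,\dots,n$ are those of \citet{chores}. We change the costs for agent~$1$, since their construction only approaches $2-1/n$ and we need to exceed it.

\begin{proof}
Consider a $\beta$-MMS algorithm with upgrade recourse and backlog $B$. Since $4n/(2n+1)>2-1/n$, we may assume that $\beta<4n/(2n+1)$. Apply Theorem~\ref{thm:excess} with $C=2B+8$. After $m_0=O(n^4(B+1)^4)$ chores, some agent, say agent~$1$, has excess greater than $C$. Let $V_0\le2m_0$ be her total cost for all these chores. Her locked chores cost her at least $V_0/n+8$.

We continue with \emph{new} chores, each more costly for every agent than all preceding chores. By Lemma~\ref{lem:frozen}, new chores never change owners.

\paragraph{The other agents.}
For $i\ne1$, the default cost of a new chore is $4n(V+1)$, where $V$ is her total cost for all earlier chores. If she receives a chore with default cost $P$, the next $n-1$ chores instead cost her $P(1+r/(4n(n-1)))$ for $r=1,\dots,n-1$. Suppose she received one of these. Her cost would be at least $2P$. Placing the at most $n$ chores of cost at least $P$ in separate bundles shows that her MMS would be below $P(1+1/(2n))$. This contradicts $\beta<4n/(2n+1)$. Hence each $i\ne1$ receives at most one of any $n$ consecutive new chores, and agent~$1$ receives at least one.

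\paragraph{Agent $1$.}
Let the $t$th new chore cost her $3-2^{-t}$. After $t$ new chores, write $T\le V_0+3t$ for her total cost of all chores and $b$ for the cost of her bundle. Then
\begin{equation}
\label{eq:surplus}
 b\ge V_0/n+8+3\lfloor t/n\rfloor-1\ge T/n+4.
\end{equation}
Let $\ell_t\le n-1$ be the number of consecutive new chores, ending with the $t$th, that went to other agents. Fix a large integer $\Lambda$ depending only on $n$, and put $M_j=\Lambda^jm_0$ and $M=M_{n-1}$. Since the algorithm is deterministic, we may inspect $\ell_1,\dots,\ell_M$ and then change the arrivals after a time $t\le M$ of our choice.

\paragraph{Case 1: $\ell_t=n-1$ for some $t\le M$.}
Agent~$1$ must receive the next chore, and we let it cost her $p=T/(n-1)+3$. Every earlier chore costs her less than $3$. Adding these chores one at a time to the least costly of $n-1$ bundles keeps each bundle at cost at most $p$, so her MMS is $p$. By~\eqref{eq:surplus}, $b\ge(1-1/n)p+1$. Her ratio is thus at least $2-1/n+1/p$. As $p\le2m_0+3M+3$, this is a bound of the required form.

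\paragraph{Case 2: $\ell_t\le n-2$ for all $t\le M$.}
The $n$ numbers $\max\{\ell_t:M_j\le t\le M\}$, for $0\le j\le n-1$, are nonincreasing and take at most $n-1$ values. Those for some $j$ and $j+1$ therefore have a common value $a-1$, where $1\le a\le n-1$. Choose $t\in[M_{j+1},M]$ with $\ell_t=a-1$.

Agent~$1$ has received at least $\lfloor(t-M_j)/a\rfloor$ new chores. Since $M_j\le t/\Lambda$, $V_0\le2t/\Lambda$, and $T\ge t\ge\Lambda$, we have $b\ge(1-o(1))T/a$. Here and below, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly over $B$ and the algorithm. Put $T_h=T(1+1/n)^h$. For $0\le h\le n-a$, Bernoulli's inequality gives
\begin{equation}
\label{eq:bernoulli}
 \frac Ta=\frac{T_h}a\left(1-\frac1{n+1}\right)^h\ge\frac{a+1}a\cdot\frac{T_h}{n+1}\ge\frac{nT_h}{n^2-1}.
\end{equation}
Present chores that cost her $T_0/n,\dots,T_{n-a-1}/n$, followed by one of cost $p=T_{n-a}/(n-1)$. For large $\Lambda$, these costs exceed $3$ and strictly increase. The preceding $a-1$ chores went to other agents, so she must receive one of these $n-a+1$ chores. Stop when she does.

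Suppose it is the $h$th, where $h\le n-a$. Her total cost of all chores is now $T_h$. Placing the $h$ appended chores in separate bundles and adding the rest greedily shows that her MMS is at most $T_h/n+3$. By~\eqref{eq:bernoulli}, her ratio is at least
\[
 \frac{T_{h-1}/n+b}{T_h/n+3}\ge\frac n{n+1}+\frac{n^2}{n^2-1}-o(1).
\]
If it is the last chore, place that chore alone and distribute the others among $n-1$ bundles in the same way. Her MMS is at most $p+3$, and her ratio is at least
\[
 \frac{p+b}{p+3}\ge1+\frac n{n+1}-o(1).
\]
Both bounds are at least $2-1/(n+1)-o(1)$. For sufficiently large $\Lambda$, this exceeds $2-1/n$ by a positive amount that depends only on $n$.
\end{proof}

\section{Conclusion}
The MMS benefit of upgrade recourse does not depend on keeping the whole history open to revision. One pending chore per agent lowers the factor from $n$ to a constant, and a larger constant number brings it within $\eps$ of the optimum. A sublinear total backlog cannot give a constant factor, and no finite backlog gives the exact guarantees of round-robin insertion.

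Several questions remain open. For fixed $n$, the backlog needed for $(2-1/n+\eps)$-MMS lies between $\Omega(\eps^{-1/4})$ and $O(\eps^{-3})$, and we have not determined the exponent. We do not know whether a multiplicative approximation of EF1 can be maintained with a bounded backlog. Finally, Theorems~\ref{thm:excess} and~\ref{thm:strict} rely on item-level upgrades, and we do not know whether they extend to the bundle-level rule of \citet{chores}.

\end{document}
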